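# Sharp conditions on gradient errors and memory for the global convergence of a nonmonotone trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract** The trust-region method of Ahookhosh and Amini compares a trial value with a convex combination of the current function value and the largest recent one. Its convergence theorem assumes exact gradients and bounded memory. We relax both assumptions, for bounded model Hessians and objectives that are bounded below with uniformly continuous gradient. Suppose that the weight is a constant $\eta<1$, the memory is $N$, the steps achieve the Cauchy decrease, and the relative gradient error is asymptotically at most $\zeta$. Then the true gradients tend to zero in every admissible run if and only if
$$\zeta<1-\mu_1\quad\text{and}\quad(1-\zeta)\bigl(1+\gamma_2\eta N\sqrt{1-\zeta^2}\bigr)>\mu_2 .$$
Here $\mu_1\le\mu_2$ are the thresholds of the ratio test and $\gamma_2$ is the smallest contraction factor allowed after an accepted step. When $\mu_1<\mu_2$ and $\eta N>0$, this range is strictly larger than Carter's range $\zeta<1-\mu_2$ for the monotone method. For exact gradients and arbitrary prescribed weights and memory lengths, possibly unbounded, we also give a necessary and sufficient condition for the same conclusion.

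**Keywords** Unconstrained optimization · Trust-region methods · Nonmonotone technique · Inexact gradients · Global convergence

## 1 Introduction

We study the problem
$$\min f(x),\qquad x\in\mathbf R^n, \tag{1}$$
with $f$ continuously differentiable, and write $f_k=f(x_k)$ and $\nabla f_k=\nabla f(x_k)$. A trust-region method obtains its trial step $d_k$ as an approximate solution of
$$\min\ g_k^Td+\tfrac12d^TB_kd\quad\text{subject to}\quad\|d\|\le\delta_k, \tag{2}$$
where $g_k$ approximates $\nabla f_k$, $B_k$ is symmetric and the norm is Euclidean. The monotone method judges the step by the quotient of the actual and predicted reductions,
$$\mathrm{ared}_k=f_k-f(x_k+d_k),\qquad \mathrm{pred}_k=-g_k^Td_k-\tfrac12d_k^TB_kd_k .$$
It accepts the step if this quotient is at least $\mu_1$, and shrinks the radius if it is below $\mu_2$. See [6] for the classical theory and [11] for a recent study of radius rules.

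Grippo, Lampariello and Lucidi [9] replaced $f_k$ in the Armijo test by
$$f_{l(k)}=\max_{0\le j\le m(k)}f_{k-j},$$
with memory $m(k)\le N$. Nonmonotone trust-region methods were then developed by Deng, Xiao and Zhou [7] and by Toint [13], among others. Ahookhosh and Amini [1] proposed the reference value and ratio
$$R_k=\eta_kf_{l(k)}+(1-\eta_k)f_k,\qquad \hat\rho_k=\frac{R_k-f(x_k+d_k)}{\mathrm{pred}_k}. \tag{3}$$
Their main result [1, Theorem 11] is that the gradients tend to zero. Later work on nonmonotone descent includes complexity bounds for line searches [5, 8] and convergence of the iterates under Łojasiewicz-type conditions with bounded memory [10].

For inexact gradients, the closest result is due to Carter [3]. He proved that the gradients of the monotone method tend to zero if $\|g_k-\nabla f_k\|\le\zeta\|g_k\|$ with $\zeta<1-\mu_2$, for steps that align with $-g_k$ as the radius shrinks; see also [6, Section 8.4]. Sun and Nocedal [12] treat bounded absolute errors by relaxing the ratio with a known noise level, and reach a neighborhood of stationarity. A recent survey is [2].

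The analysis in [1] leaves three matters open.

- It uses only the bounds $f_k\le R_k\le f_{l(k)}$, so it cannot detect a situation in which memory improves the convergence guarantee.
- Its proof needs the additional hypothesis $\|d_k\|\le c\|g_k\|$.
- It requires bounded memory, however small the weights are.

We address all three, for $f$ bounded below with uniformly continuous gradient and for bounded $B_k$. Let $\eta_k\equiv\eta<1$ and $m(k)=\min\{k,N\}$, let the steps achieve the Cauchy decrease, and let the relative gradient error be asymptotically at most $\zeta$. We show that $\nabla f_k\to0$ for all choices permitted by the algorithm exactly when
$$\zeta<1-\mu_1\quad\text{and}\quad(1-\zeta)\bigl(1+\gamma_2\sigma\sqrt{1-\zeta^2}\bigr)>\mu_2, \tag{4}$$
where $\sigma=\eta N$ and $\gamma_2$ is the contraction parameter in (6) below. For $N=0$ this is Carter's condition. For $\mu_1<\mu_2$ and $\eta N>0$, the nonmonotone method therefore converges under errors that can defeat the monotone one. We know of no earlier threshold of this kind.

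The sufficiency theorem also covers variable weights, unbounded memory and fractional Cauchy decrease, and it needs no bound on $\|d_k\|/\|g_k\|$. It requires the product of the factors $1-\eta_k$, over the iterations that remember a given late iterate, to stay away from zero. For prescribed weights and memory lengths, we show that this requirement is necessary.

Section 2 states the algorithm and proves that the accepted predicted reductions are summable. Section 3 contains the convergence theorems and a complexity bound. Section 4 proves sharpness, and Section 5 concludes.

## 2 Algorithmic framework

The following is the method of [1], with inexact gradients allowed and with no cap on the memory.

**Algorithm 1**

**Step 0.** Choose $x_0$, $\delta_0>0$, $M>0$, $0<\mu_1\le\mu_2<1$, $0<\gamma_1\le\gamma_2<1$ and $0<\beta\le1$. Set $k=0$.

**Step 1.** Choose $g_k$ and a symmetric matrix $B_k$. Stop if $g_k=0$.

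**Step 2.** Find $d_k$ with $\|d_k\|\le\delta_k$ and
$$\mathrm{pred}_k\ge\beta\max_{0\le t\le\delta_k}\bigl(t\|g_k\|-\tfrac12Mt^2\bigr). \tag{5}$$

**Step 3.** Choose $\eta_k\in[0,1]$ and an integer $m(k)\ge0$, where $m(0)=0$ and $m(k)\le m(k-1)+1$. Compute (3). Set $x_{k+1}=x_k+d_k$ if $\hat\rho_k\ge\mu_1$, and $x_{k+1}=x_k$ otherwise.

**Step 4.** Choose
$$\delta_{k+1}\in\begin{cases}[\delta_k,\infty),&\hat\rho_k\ge\mu_2,\\ [\gamma_2\delta_k,\delta_k),&\mu_1\le\hat\rho_k<\mu_2,\\ [\gamma_1\delta_k,\gamma_2\delta_k],&\hat\rho_k<\mu_1.\end{cases} \tag{6}$$
Increase $k$ by one and return to Step 1.

Iteration $k$ is *successful* if $\hat\rho_k\ge\mu_1$ and *very successful* if $\hat\rho_k\ge\mu_2$. The set of successful iterations is $S$. A *run* is any infinite sequence of iterations obeying these rules. Since $f_{k+1}\le R_k\le f_{l(k)}$, every run stays in $L(x_0)=\{x:f(x)\le f_0\}$.

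Our assumptions are the following.

- **(H1)** $f$ is continuously differentiable and $f\ge f_{\rm low}$ for some constant $f_{\rm low}$.
- **(H2)** $\|B_k\|\le M$ for all $k$.
- **(E)** $\limsup_{k\to\infty}\|g_k-\nabla f_k\|/\|g_k\|\le\zeta$, where $0\le\zeta<1$.

The next assumption combines hypothesis (H3) and Remark 1 of [1]. We use it only where we say so.

- **(H3)** $\|d_k\|\le c\|g_k\|$ for some $c>0$ and all $k$, and $\nabla f$ is Lipschitz continuous on a convex set containing $L(x_0)$.

**Remark 1** Under (H2), any step that is at least as good as the Cauchy point satisfies (5) with $\beta=1$. This includes exact solutions of (2) and Steihaug–Toint steps. The decrease condition [1, (10)] implies (5) with the same $\beta$. In turn, (5) gives
$$\mathrm{pred}_k\ge\tfrac{\beta}{2}\|g_k\|\min\{\delta_k,\|g_k\|/M\}. \tag{7}$$

To measure the strength of the memory, define
$$I_s=\{k>s:\ k-m(k)\le s\},\qquad \Sigma_s=\sum_{k\in I_s}\eta_k,\qquad\theta_s=\prod_{k\in I_s}(1-\eta_k).$$
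The set $I_s$ consists of the later iterations that still remember $f_s$. Because $k-m(k)$ is nondecreasing, $I_s$ is empty or is an interval of integers, possibly infinite, starting at $s+1$. We shall assume one of two conditions.

- **(M1)** $\liminf_{s\to\infty}\theta_s>0$.
- **(M2)** $\limsup_{s\to\infty}\Sigma_s<\infty$, and (H3) holds.

**Remark 2** If $m(k)\le N$, then $\Sigma_s\le N$. If also $\eta_k\le\eta_{\max}<1$, as in [1, Algorithm 1], then $\theta_s\ge(1-\eta_{\max})^N$ and (M1) holds. Much longer memories are possible. For $m(k)=\lfloor k/2\rfloor$ and $\eta_k=2\sigma/k$ for large $k$, we have $\theta_s\to4^{-\sigma}$ and $\eta_km(k)\to\sigma$.

Later uphill steps can undo part of a decrease. The next lemma bounds the part that survives.

**Lemma 3** *Suppose that (H1) holds, $0<\lambda\le1$, $a_k\ge0$, and*
$$f_{k+1}\le(1-\lambda\eta_k)f_k+\lambda\eta_kf_{l(k)}-a_k\quad\text{for all }k. \tag{8}$$
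*Then*
$$\sum_{s=0}^\infty a_s\prod_{k\in I_s}(1-\lambda\eta_k)\le f_0-f_{\rm low}.$$

*Proof* For $s<k$ let $\pi_{s,k}=\prod_{j\in I_s,\,j<k}(1-\lambda\eta_j)$. This number is nonincreasing in $k$, and $\pi_{k,k+1}=1$. We prove by induction that
$$f_k\le f_0-\sum_{s<k}\pi_{s,k}a_s. \tag{9}$$
The case $k=0$ is trivial. Suppose that (9) holds up to index $k$. Since $k-m(k)\le l(k)\le k$, it gives
$$f_{l(k)}\le f_0-\sum_{s<k-m(k)}\pi_{s,k}a_s .$$
Inserting this and (9) in (8), we obtain
$$f_{k+1}\le f_0-\sum_{s<k-m(k)}\pi_{s,k}a_s-(1-\lambda\eta_k)\sum_{k-m(k)\le s<k}\pi_{s,k}a_s-a_k .$$
This is (9) at index $k+1$. Finally, bound each $\pi_{s,k}$ below by the full product, use $f_k\ge f_{\rm low}$, and let $k\to\infty$. □

**Corollary 4** *Suppose that (H1), (E) and one of (M1), (M2) hold. Then $\sum_{k\in S}\mathrm{pred}_k<\infty$.*

*Proof* Put $a_k=\mu_1\mathrm{pred}_k$ for $k\in S$ and $a_k=0$ otherwise. Then (8) holds with $\lambda=1$, and Lemma 3 settles the case (M1).

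Now assume (M2), with Lipschitz constant $L$. By (E), $c'=\sup_k\|\nabla f_k\|/\|g_k\|$ is finite. For $k\in S$, (H3) and (7) give
$$f_{k+1}-f_k\le\bigl(c'+\tfrac12Lc\bigr)\|g_k\|\|d_k\|,\qquad \mathrm{pred}_k\ge\tfrac\beta2\min\{1,(cM)^{-1}\}\|g_k\|\|d_k\|.$$
Hence there is $C>0$ with $f_{k+1}\le f_k+Ca_k$ for all $k$. (A bounded-increase inequality of this type also appears in [10, Lemma 3.9].)

Let $\lambda=(C+\frac12)/(C+1)$. Add $1-\lambda$ times the last inequality to $\lambda$ times $f_{k+1}\le R_k-a_k$. The result is (8) with $a_k/2$ in place of $a_k$. Bernoulli's inequality gives $1-\lambda\eta_k\ge(1-\lambda)^{\eta_k}$, so the product in Lemma 3 is at least $(1-\lambda)^{\Sigma_s}$. This is bounded away from zero for large $s$. □

## 3 Convergence analysis

The classical argument shows that every iteration with a small radius is very successful. This fails when $\zeta>1-\mu_2$. We show instead that a small radius cannot fall below all its recent values, because the decreases stored in $R_k$ then compensate for the gradient error.

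The normalized predicted and actual reductions of a short step are described by the set
$$K=\bigl\{(v^Tu,\ e^Tu):\ e,v,u\in\mathbf R^3,\ \|e\|=1,\ \|v-e\|\le\zeta\|v\|,\ \|u\|\le1,\ v^Tu\ge\beta\|v\|\bigr\}.$$
The constraints imply $(1+\zeta)^{-1}\le\|v\|\le(1-\zeta)^{-1}$. Thus $K$ is nonempty and compact, and $p>0$ for all $(p,q)\in K$. Let $q_*=\min\{q:(p,q)\in K\}$. For $0\le\sigma<\infty$ we introduce the accuracy condition

- **A($\sigma$)** $\quad q>\mu_1p\ $ and $\ q+\gamma_2\sigma q_*>\mu_2p\ $ for all $(p,q)\in K$.

It involves only the constants $\beta,\zeta,\mu_1,\mu_2,\gamma_2,\sigma$.

**Lemma 5** *If $\zeta<\beta(1-\mu_2)$, then A($\sigma$) holds for every $\sigma\ge0$. If $\beta=1$, then A($\sigma$) is equivalent to (4).*

*Proof* On $K$ we have $q\ge p-\zeta\|v\|\ge(1-\zeta/\beta)p$, which proves the first claim.

If $\beta=1$, then $u=v/\|v\|$ and $p=\|v\|$. The error constraint reads $p^2-2pq+1\le\zeta^2p^2$, so
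$$2q\ge(1-\zeta^2)p+1/p\ge2\sqrt{1-\zeta^2}.$$
Equality holds when $v-e$ is orthogonal to $e$ and has length $\zeta/\sqrt{1-\zeta^2}$. Hence $q_*=\sqrt{1-\zeta^2}$. Moreover, $q/p\ge1-\zeta$ and $1/p\ge1-\zeta$, and both are equalities at $v=e/(1-\zeta)$. Dividing the inequalities in A($\sigma$) by $p$ now gives (4). □

Given $\omega>0$, call iteration $j$ *$\omega$-regular* if
$$\|g_j-\nabla f_j\|\le(\zeta+\omega)\|g_j\|,\qquad M\delta_j\le\omega\|\nabla f_j\|,\qquad \max_{\|y-x_j\|\le\delta_j}\|\nabla f(y)-\nabla f_j\|\le\omega\|\nabla f_j\|.$$

**Lemma 6** *Suppose that (H1), (H2) and A($\sigma$) hold. There is $\omega\in(0,\frac12]$, depending only on $\beta,\zeta,\mu_1,\mu_2,\gamma_2,\sigma$, with the following properties.*

*(a) Every $\omega$-regular iteration is successful.*

*(b) Let $0\le i\le m(k)$ and $\eta_ki\ge(1-\omega)\sigma$. If every iteration $j\in\{k-i,\dots,k\}$ is $\omega$-regular and satisfies $\|\nabla f_j\|\ge(1-\omega)\|\nabla f_k\|$, then*
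$$\delta_{k+1}\ge\min_{k-i\le j\le k}\delta_j .$$

*Proof* A($\sigma$) implies $0<q_*\le1$. By compactness there is $\tau\in(0,q_*)$ such that every $(p,q)$ within distance $\tau$ of $K$ satisfies
$$q>\mu_1p,\qquad q+\gamma_2\sigma(1-\tau)^2(q_*-\tau)>\mu_2p. \tag{10}$$
For an $\omega$-regular iteration $j$, put
$$e=\frac{\nabla f_j}{\|\nabla f_j\|},\quad v=\frac{g_j}{\|\nabla f_j\|},\quad u=-\frac{d_j}{\delta_j},\quad (p_j,q_j)=\frac{(\mathrm{pred}_j,\mathrm{ared}_j)}{\|\nabla f_j\|\delta_j}.$$
By (H2) and the mean value theorem, $|p_j-v^Tu|\le\omega/2$ and $|q_j-e^Tu|\le\omega$. Taking $t=\delta_j$ in (5) gives $p_j\ge\beta\|v\|-\omega/2$. Therefore
$$\|e\|=1,\quad\|v-e\|\le(\zeta+\omega)\|v\|,\quad\|u\|\le1,\quad v^Tu\ge\beta\|v\|-\omega. \tag{11}$$
The span of $e,v,u$ embeds isometrically in $\mathbf R^3$. For $\omega<1-\zeta$, the triples in $\mathbf R^3$ satisfying (11) form compact sets. As $\omega\downarrow0$, these sets decrease to the set of triples that defines $K$. We may thus fix $\omega\le\min\{\tau,\frac12\}$ so that $(p_j,q_j)$ is within distance $\tau$ of $K$ at every $\omega$-regular iteration. Part (a) follows from (10) and $R_j\ge f_j$.

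Suppose that (b) fails. Then $\delta_{k+1}<\delta_k$, so $\hat\rho_k<\mu_2$. Iteration $k$ is successful by (a), and hence
$$\delta_j>\delta_{k+1}\ge\gamma_2\delta_k\qquad(k-i\le j\le k).$$
All these iterations are successful and have $q_j\ge q_*-\tau$. It follows that
$$R_k-f_k\ge\eta_k(f_{k-i}-f_k)=\eta_k\sum_{j=k-i}^{k-1}q_j\|\nabla f_j\|\delta_j\ge\gamma_2\sigma(1-\tau)^2(q_*-\tau)\|\nabla f_k\|\delta_k .$$
By (10), $R_k-f_k+\mathrm{ared}_k>\mu_2\mathrm{pred}_k$. This contradicts $\hat\rho_k<\mu_2$. □

From now on, $\omega$ is the constant of Lemma 6.

**Theorem 7** *Suppose that (H1), (H2), (E) and one of (M1), (M2) hold. Suppose also that A($\sigma$) holds for some $\sigma$ with $0\le\sigma\le\liminf_{k\to\infty}\eta_km(k)$. Then*
$$\liminf_{k\to\infty}\|\nabla f_k\|=0 .$$

*Proof* Fix $\epsilon>0$. By (E), $\|\nabla f_k\|\le2\|g_k\|$ for large $k$. Whenever this inequality holds and $\|\nabla f_k\|>\epsilon$, (7) gives
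$$\mathrm{pred}_k\ge\tfrac14\beta\epsilon\min\{\delta_k,\epsilon/(2M)\}. \tag{12}$$
Corollary 4 therefore implies
$$\sum_{k\in S,\ \|\nabla f_k\|>\epsilon}\delta_k<\infty. \tag{13}$$

Assume that $\|\nabla f_k\|>\epsilon$ for all large $k$. By (13), the iterates converge to a point $x^*$, and $\nabla f(x^*)\ne0$. By (E) and the continuity of $\nabla f$ at $x^*$, there are $k_0$ and $\bar\delta>0$ such that every iteration $k\ge k_0$ with $\delta_k\le\bar\delta$ is $\omega$-regular.

By Lemma 6(a), an unsuccessful iteration $k\ge k_0$ has $\delta_k>\bar\delta$. By (6), every string of such iterations ends, and the successful iteration that follows it has radius greater than $\gamma_1\bar\delta$. By (13), this happens only finitely often. Hence all late iterations are successful, and $\delta_k\to0$.

Choose $k_1$ so that all iterations from $k_1$ on are $\omega$-regular and $\|\nabla f_j\|\ge(1-\omega)\|\nabla f_k\|$ for all $j,k\ge k_1$. For $k>k_1$ let $i=\min\{m(k),k-k_1\}$. Since $m(k)\le k$, we have $i\ge(1-k_1/k)m(k)$. Thus $\eta_ki\ge(1-\omega)\sigma$ for large $k$.

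Lemma 6(b) now gives $\delta_{k+1}\ge\min_{j\le k}\delta_j$ for all large $k$. The radii are then bounded away from zero, which contradicts $\delta_k\to0$. □

The next theorem is our main convergence result. Its proof adapts the classical passage from the lower limit to the limit [6, Theorem 6.4.6].

**Theorem 8** *Under the assumptions of Theorem 7, every limit point of $\{x_k\}$ is stationary. If, in addition, $\nabla f$ is uniformly continuous on $L(x_0)$, then*
$$\lim_{k\to\infty}\|\nabla f_k\|=0 .$$

*Proof* Fix $\epsilon>0$, and let $r(k)$ be the first index $r\ge k$ with $\|\nabla f_r\|\le\epsilon$. It exists by Theorem 7. The distance $\|x_{r(k)}-x_k\|$ is at most the tail of the series (13) from index $k$ on, so it tends to zero.

If a subsequence of $\{x_k\}$ converges to $x^*$, the corresponding points $x_{r(k)}$ also converge to $x^*$. Hence $\|\nabla f(x^*)\|\le\epsilon$. Under uniform continuity we have $\|\nabla f_{r(k)}-\nabla f_k\|\to0$, and so $\limsup_k\|\nabla f_k\|\le\epsilon$. Since $\epsilon$ is arbitrary, both claims follow. □

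**Remark 9** For exact gradients, A(0) holds by Lemma 5. With Remark 2, Theorems 7 and 8 thus contain [1, Theorems 10 and 11], whose proofs use the Lipschitz gradient of [1, Remark 1]. For $\eta_{\max}<1$ they also remove the hypothesis $\|d_k\|\le c\|g_k\|$, which enters those proofs through [1, Lemma 7].

The usual order of complexity persists throughout the enlarged range of errors.

**Theorem 10** *Let $\eta_k\equiv\eta\in[0,1]$ and $m(k)=\min\{k,N\}$. Suppose that (H1), (H2) and A($\eta N$) hold, that $\nabla f$ is $L$-Lipschitz on $\mathbf R^n$, and that $\|g_k-\nabla f_k\|\le\zeta\|g_k\|$ for all $k$. Put*
$$\kappa=\gamma_1^{N+1}\min\Bigl\{\delta_0,\frac{\omega}{(N+1)\max\{L,M\}}\Bigr\}.$$
*For $0<\epsilon\le1$, the number of successful iterations before the first iterate with $\|\nabla f_k\|\le\epsilon$ is at most*
$$\frac{4(1+\eta N)(f_0-f_{\rm low})}{\mu_1\beta\kappa\,\epsilon^2}.$$
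*If also $\delta_{k+1}\le\gamma_3\delta_k$ for a constant $\gamma_3\ge1$, the total number of iterations before that iterate is $O(\epsilon^{-2})$.*

*Proof* Suppose that $\|\nabla f_k\|>\epsilon$ for $k<T$. We claim that $\delta_k\ge\kappa\epsilon$ for $k\le T$. Otherwise let $k<T$ be the first index with $\delta_{k+1}<\kappa\epsilon$. Since $\delta_{j+1}\ge\gamma_1\delta_j$ for all $j$, we have $k>N$ and
$$\delta_j\le\frac{\omega\epsilon}{(N+1)\max\{L,M\}}\qquad(k-N\le j\le k).$$
These iterations are $\omega$-regular and satisfy $\|\nabla f_j-\nabla f_k\|\le\omega\epsilon$. Lemma 6(b) with $i=N$ gives $\delta_{k+1}\ge\kappa\epsilon$, a contradiction.

Since $\kappa\le1/(2M)$, (12) shows that every successful $k<T$ has $f_{k+1}\le R_k-a$, where $a=\mu_1\beta\kappa\epsilon^2/4$. Let $b=a/(1+\eta N)$, and let $\nu_k$ count the successful iterations before $k$. Then $f_k\le f_0-b\nu_k$ for $k\le T$, by induction. Indeed, an unsuccessful iteration changes neither side. At a successful one, $\nu_{l(k)}\ge\nu_k-N$ gives
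$$f_{k+1}\le f_0-b\nu_k+b\eta N-a=f_0-b(\nu_k+1).$$
Hence $\nu_T\le(f_0-f_{\rm low})/b$. The last claim follows from $\kappa\epsilon\le\delta_T\le\delta_0\gamma_3^{\nu_T}\gamma_2^{T-\nu_T}$. □

## 4 Sharpness and numerical thresholds

We now show that neither the accuracy condition nor the memory conditions can be weakened. The constants $\beta,\mu_1,\mu_2,\gamma_1,\gamma_2$ are fixed and arbitrary. The data $x_0,\delta_0,M$ are regarded as part of a run.

**Theorem 11** *Let $\eta_k\equiv\eta\in[0,1]$ and $m(k)=\min\{k,N\}$. Suppose that A($\eta N$) fails, and let $\zeta'>\zeta$. Then there are a convex, coercive $f\in C^\infty(\mathbf R^3)$ with Lipschitz gradient, and a run satisfying (H1)–(H3) and (E), whose iterates converge to a nonstationary point. All relative gradient errors in this run are at most $\zeta'$.*

*Proof* Let $t_i=2/(i+i_0)$ for $i\ge0$, with $i_0$ so large that $t_0\le\zeta'-\zeta$ and $\gamma_2(1+t_0)\le1$. Then
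$$\sum_{i\ge0}\prod_{j<i}(1+t_j)^{-1}=\sum_{i\ge0}\frac{i_0(i_0+1)}{(i+i_0)(i+i_0+1)}=i_0+1. \tag{14}$$
Fix a unit vector $e$ and $\delta_0>0$, and put $r=(N+2)(i_0+1)\delta_0/\gamma_2$. Let
$$f(x)=e^Tx+\psi(\|x\|),$$
where $\psi$ is smooth and convex, vanishes on $[0,r]$, and has $\psi''=1$ on $[r+1,\infty)$. This $f$ has the stated properties. Take $x_0=0$ and $B_k=0$. All trial points below will lie in the ball $\|x\|\le r$, where $\nabla f=e$.

After a rotation, each $(p,q)\in K$ is realized by our vector $e$ and some $v,u$. To *use $(p,q)$ with parameter $t\ge0$* means to take $g_k=(1+t)v$ and $d_k=-\delta_ku$. Then (5) holds, the relative error is at most $\zeta+t$, and
$$\mathrm{pred}_k=(1+t)p\delta_k,\qquad\mathrm{ared}_k=q\delta_k .$$

*Case 1: some $(p,q)\in K$ has $q\le\mu_1p$.* Use it with parameter $t_k$ at iteration $k$. By induction, $R_k=f_0$ and $\hat\rho_k=q/((1+t_k)p)<\mu_1$. The iterates never leave $x_0$.

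*Case 2: $q>\mu_1p$ on $K$.* Then $q_*>0$, and some $(\bar p,\bar q)\in K$ satisfies $\bar q+\gamma_2\eta Nq_*\le\mu_2\bar p$. Choose $p_*$ with $(p_*,q_*)\in K$. We divide the run into phases $i=0,1,\dots$, and denote the initial radius of phase $i$ by $\Delta_i$.

Phase $i$ begins by using $(p_*,q_*)$ with parameter $0$ and radius $\Delta_i$, for up to $N+1$ iterations. If one of them is not very successful, multiply the radius by $\gamma_2$ and end the phase. Both lower branches of (6) allow this factor.

If all $N+1$ iterations are very successful, take the next radius to be
$$\delta_k=\frac{\Delta_i}{\gamma_2(1+t_i)}\ge\Delta_i,$$
and use $(\bar p,\bar q)$ with parameter $t_i$. Here $R_k-f_k=\eta Nq_*\Delta_i$, so
$$\hat\rho_k=\frac{\bar q+(1+t_i)\gamma_2\eta Nq_*}{(1+t_i)\bar p}<\frac{\bar q+\gamma_2\eta Nq_*}{\bar p}\le\mu_2 .$$
Set $\delta_{k+1}=\gamma_2\delta_k$ and end the phase.

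In both events $\Delta_{i+1}\le\Delta_i/(1+t_i)$. Phase $i$ has at most $N+2$ iterations, each with radius at most $\Delta_i/\gamma_2$. By (14), every partial sum of the radii is at most $r$. The trial points therefore stay in the ball, and the iterates converge to a point with gradient $e$.

In both cases (E) holds because $t_i\to0$. Assumption (H3) holds because $\|d_k\|\le r$ and $\|g_k\|\ge\frac12$. □

**Corollary 12** *Let $\eta_k\equiv\eta<1$ and $m(k)=\min\{k,N\}$. Consider all runs, in all dimensions, that satisfy (H1), (H2) and (E) for functions with uniformly continuous gradient. Then $\nabla f_k\to0$ in every such run if and only if A($\eta N$) holds. For $\beta=1$, this condition is (4) with $\sigma=\eta N$. The same is true for $\eta=1$ among the runs that also satisfy (H3).*

*Proof* Combine Remark 2, Lemma 5 and Theorems 8 and 11. □

Condition (4) has the form $\zeta<\zeta^*$. By the last sentence of Theorem 11, convergence can also fail when a bound $\zeta'>\zeta^*$ is imposed on the error at every iteration. Table 1 lists values of $\zeta^*$. They are calculated from (4) and are not experimental results.

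**Table 1** The threshold $\zeta^*$, rounded down, for $\beta=1$, $\mu_1=0.05$, $\mu_2=0.9$ and $\gamma_2=0.5$

| $\eta N$ | 0 (monotone) | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| $\zeta^*$ | 0.10 | 0.38 | 0.51 | 0.68 | 0.78 | 0.85 |

The gain requires $\mu_1<\mu_2$. If the radius never shrinks after an accepted step, as in the code used in [1, Section 4], then in effect $\mu_2=\mu_1$. In that case (4) reduces to $\zeta<1-\mu_1$ for every memory.

We turn to (M1) and (M2). Yuan [14] showed that the gradients of the monotone method need not tend to zero when any decrease is accepted. In our examples the failure is caused by memory, and every ratio is at least one. As in Cartis, Gould and Toint [4], we first prescribe the iterates and then interpolate.

**Lemma 13** *Let $t_k,d_k>0$ and $\varphi_k\in\mathbf R$ satisfy $\limsup_kt_k>0$ and $\inf_k\varphi_k>-\infty$. Suppose that, for some $C$ and all $k$,*
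$$t_k\le d_k\le C,\qquad t_{k+1}\le Cd_k,\qquad|\varphi_{k+1}-\varphi_k|\le Cd_k^2, \tag{15}$$
$$\varphi_{k+1}\le\varphi_k+\eta_k\Bigl(\max_{0\le j\le m(k)}\varphi_{k-j}-\varphi_k\Bigr)-\tfrac12t_kd_k. \tag{16}$$
*Then there are $f\in C^\infty(\mathbf R)$, bounded below and with bounded $f''$, and a run with $g_k=f'(x_k)=-t_k$ and $0<B_k\le1$ in which $d_k$ solves (2) exactly.*

*Proof* Put $x_0=0$ and $x_{k+1}=x_k+d_k$, so that $x_k\to\infty$. Let $\ell_k(x)=\varphi_k-t_k(x-x_k)$. Fix a smooth $\chi:\mathbf R\to[0,1]$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. Define $f=\ell_0$ for $x\le0$, and
$$f(x)=\ell_k(x)+\chi\Bigl(\frac{x-x_k}{d_k}\Bigr)\bigl(\ell_{k+1}(x)-\ell_k(x)\bigr)\qquad(x_k\le x\le x_{k+1}).$$
On this interval, $\ell_{k+1}-\ell_k$ is at most $(2C+1)d_k^2$ in absolute value, and its slope is at most $(C+1)d_k$ in absolute value. Hence $f$ is smooth with bounded second derivative. Also $f\ge\inf_k\varphi_k-C^2$.

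Take $M=1$, $B_k=t_k/d_k$ and $\delta_k=C$. Then $d_k$ solves (2), $\mathrm{pred}_k=t_kd_k/2$, and (16) says that $\hat\rho_k\ge1$. □

**Theorem 14** *Let $\{\eta_k\}$ and $\{m(k)\}$ be prescribed sequences allowed by Step 3.*

*(a) If $\limsup_s\Sigma_s=\infty$, there are $f\in C^\infty(\mathbf R)$ with Lipschitz gradient and a run satisfying (H1)–(H3), with exact gradients and exact solutions of (2), in which $\nabla f_k\not\to0$.*

*(b) If $\liminf_s\theta_s=0$, the same holds with (H3) omitted.*

*Proof* (a) For $i\ge1$, choose successively indices $s_i<b_i\le s_{i+1}$ such that
$$\{s_i+1,\dots,b_i-1\}\subset I_{s_i},\qquad\sum_{s_i<k<b_i}\eta_k\ge3i .$$
Put $r_i=s_i+i$, $z_{r_i}=\frac14+2^{-i}$ and $w_{r_i+1}=1$. For $r_i<k<b_i$, define
$$h_k=\tfrac12\eta_kw_k,\qquad w_{k+1}=w_k-h_k,\qquad z_k=\tfrac14h_k .$$
All remaining $h_k$ and $z_k$ are zero. The weights with $r_i<k<b_i$ sum to at least $2i$, so $w_{b_i}\le\exp(-i)$.

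Let $\alpha_k=\sum_{j\ge k}2^{k-j}z_j$. Then $\alpha_k=z_k+\alpha_{k+1}/2$, and
$$0<\alpha_k\le2,\qquad\alpha_{k+1}\le2\alpha_k,\qquad h_k\le4\alpha_k,\qquad\alpha_{r_i}\ge\tfrac14 .$$
Set $t_k=d_k=\sqrt{2\alpha_k}$, $\varphi_0=0$ and $\varphi_{k+1}=\varphi_k+h_k-\alpha_k$. Then (15) holds with $C=2$, and $\limsup_kt_k>0$.

Summing the identity $\alpha_j=2z_j+\alpha_{j+1}-\alpha_j$ gives, for $s\le k$,
$$\varphi_s-\varphi_k=\sum_{j=s}^{k-1}(2z_j-h_j)+\alpha_k-\alpha_s. \tag{17}$$
For $r_i<k\le b_i$ we have
$$\sum_{j=s_i}^{k-1}(2z_j-h_j)=\tfrac12+2^{1-i}-\tfrac12(1-w_k)=2^{1-i}+\tfrac12w_k. \tag{18}$$
Also $\alpha_{s_i}=2^{-i}\alpha_{r_i}\le2^{1-i}$. Hence, for $r_i<k<b_i$, we get $\varphi_{s_i}-\varphi_k\ge w_k/2$ and so $h_k\le\eta_k(\varphi_{s_i}-\varphi_k)$. Since $k\in I_{s_i}$, this proves (16) at these indices. At all other indices $h_k=0$, and (16) is immediate.

Now take $s=0$ in (17). By (18), a completed block $[s_i,b_i)$ contributes at most $2^{1-i}+\exp(-i)$ to the sum, and an incomplete block contributes at most $\frac32$. Thus $\{\varphi_k\}$ is bounded below, and Lemma 13 applies. Since $d_k=t_k$, (H3) holds with $c=1$.

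(b) By (a), we may assume that $\limsup_s\Sigma_s<\infty$. Suppose that there were $\lambda<1$ with $\eta_k\le\lambda$ for all large $k$ having $m(k)\ge1$. Then $\theta_s\ge\exp(-\Sigma_s/(1-\lambda))$ for large $s$, contrary to the hypothesis. So there are indices $k_i$, $i\ge1$, with
$$k_{i+1}\ge k_i+2,\qquad m(k_i)\ge1,\qquad\eta_{k_i}\ge1-2^{-i}.$$
Take $d_k=1$ for all $k$. Let $t_k=1$ at the indices $k_i-1$, and $t_k=2^{-k}$ elsewhere. Let $h_{k_i}=\eta_{k_i}/2$, and $h_k=0$ elsewhere. Define $\varphi_0=0$ and $\varphi_{k+1}=\varphi_k+h_k-t_k/2$.

Then $\varphi_{k_i-1}-\varphi_{k_i}=\frac12$, which gives (16). Condition (15) holds with $C=1$. Finally,
$$\varphi_k\ge-\tfrac12-\tfrac12\sum_{j\ge0}2^{-j}-\tfrac12\sum_{i\ge1}(1-\eta_{k_i})\ge-2 .$$
Lemma 13 completes the proof. □

Consider exact gradients, bounded $B_k$, and objectives that are bounded below with Lipschitz gradient. Theorems 8 and 14 show that prescribed sequences $\{\eta_k\}$ and $\{m(k)\}$ guarantee $\nabla f_k\to0$ if and only if $\liminf_s\theta_s>0$. Among runs satisfying (H3), the exact condition is $\limsup_s\Sigma_s<\infty$.

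In particular, the step bound in (H3) cannot simply be dropped for the pure maximum rule $\eta_k\equiv1$ with $m(k)=\min\{k,N\}$ and $N\ge1$. The examples of Theorem 14 have unbounded level sets, and we do not claim necessity of the memory conditions for coercive functions.

## 5 Conclusions

We have extended the first-order convergence theorem of Ahookhosh and Amini to inexact gradients and unbounded memory, for bounded model Hessians and objectives that are bounded below with uniformly continuous gradient. For a constant weight $\eta<1$ and fixed memory $N$, the admissible relative error is determined exactly, in the worst case over the radius updates (6). With full Cauchy decrease, it exceeds the threshold of the monotone method whenever $\mu_1<\mu_2$ and $\eta N>0$. For exact gradients, the prescribed weights and memory lengths that guarantee convergence are also determined exactly.

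For variable weights and memory, our accuracy condition is only shown to be sufficient. Second-order convergence in the enlarged range of errors is not treated here.
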